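# Straggler-Robust Gradient Coding Without a Common Iterate: Optimal Load in Parameter-Server Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient codes protect distributed optimization against stragglers, provided that all workers evaluate their gradients at the same point. In a network with several parameter servers this condition fails, since each worker computes at whichever version of the model has reached it. In this paper, we determine how much redundancy removes the effect of this disagreement. There are $n$ workers, any $s$ of them may straggle, and each of the others returns one coded gradient at an arbitrary one of $\nu$ versions. The gradient must be decoded at some version. For exact decoding and fixed $\nu$, the optimal fraction of the data per worker is $(1+o(1))((s+1)/n)^{1/\nu}$. For decoding with normalized squared error $\varepsilon$, and small $s/n+\varepsilon$, we determine the optimal load up to a factor polylogarithmic in $1/\varepsilon$. In large networks it corresponds to $\varepsilon^{-1}(s/n+\varepsilon)^{1/(2^\nu-1)}$ copies of the data. For example, with two versions and no stragglers, $d$ copies give error $d^{-3/2+o(1)}$, whereas treating the minority as stragglers cannot beat order $1/d$. Finally, we show that the same error governs the accuracy of strongly convex optimization under arbitrary server-to-worker connections.

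## I. Introduction

Large learning problems are usually solved by dividing the data among worker nodes, whose partial gradients are added at a server. A few slow or disconnected workers, called *stragglers*, can stall this computation. Tandon et al. [1] showed that coding tolerates any $s$ stragglers among $n$ workers when each worker processes a fraction $(s+1)/n$ of the data, and that this load is necessary. Ye and Abbe [2] extended the trade-off to shorter messages. Approximate codes [3], [4] use less redundancy: with $d$ copies of the data, the normalized squared error can be of order $s/(nd)$. These results assume that every worker evaluates at the same point.

Atallah, Rahnavard and Enyioha [5] consider a network in which this is not so. Several servers hold different estimates, and a worker may use the estimate of any of them, possibly a delayed one. Their algorithm applies the decoder of [1] to the resulting mixture. They bound the error through norms of the coding matrices and suggest that a better code would improve convergence. Su and Li [6] also accept an error caused by stale entries. This raises a basic question. Can a code remove the effect of disagreement between evaluation points, as it removes the effect of stragglers, and at what load?

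To answer it, we let an adversary assign one of $\nu$ versions to each worker and ask for the gradient at any one version. We obtain three results.

1. Exact decoding needs load $((s+1)/n)^{1/\nu}$. One fixed encoding matrix attains this within a factor $2e$ for all parameters, and within $1+o(1)$ for fixed $\nu$ (Theorem 1).
2. We determine the trade-off between load and decoding error up to logarithms (Theorem 2). Without stragglers, and for $\nu\ge2$, the optimal error with $d$ copies of the data in a large network is
$$d^{-1-\frac{1}{2^\nu-2}+o(1)}.$$
The freedom to choose the version thus beats the $1/d$ barrier by a polynomial factor.
3. The decoding error of a code determines the accuracy that the network can guarantee in optimization. In particular, convergence to the minimizer has the load threshold of Theorem 1 (Theorem 3).

To our knowledge this problem has not been studied, but several of our tools have predecessors. Multi-version coding [7] treats asynchronous versions in storage, where a node may code over the whole object. The counting argument in Proposition 1 is the one used for the load of quorum systems [8], [9]. A quorum system guarantees only that the data are present, whereas we must decode their sum from one fixed message per worker. For this we use the product identity of multiplicative secret sharing [10], [11] and Rödl's packing theorem [12]. Our approximate code uses a cascade of sparse graphs, a device familiar from erasure coding [13].

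## II. Problem Setup and Background

We consider $n$ workers and the problem
$$\min_{x\in\mathbb R^N} f(x)=\sum_{\lambda=1}^K f_\lambda(x).$$
The functions $f_\lambda$ correspond to $K$ equal blocks of data, and the designer chooses $K$. We write $[K]=\{1,\dots,K\}$, $t(y)=\sum_\lambda y_\lambda$, and
$$\zeta(x)^2=K\sum_\lambda\|\nabla f_\lambda(x)\|^2 .$$

### A. Gradient Coding Scheme

A code is a matrix $B\in\mathbb R^{n\times K}$. Worker $w$ *holds* block $\lambda$ if $B_{w\lambda}\ne0$. Given a point $v$, it returns $\sum_\lambda B_{w\lambda}\nabla f_\lambda(v)$. The *load* $\rho$ is the largest fraction of the blocks held by one worker, so the network stores at most $d=n\rho$ copies of the data.

For a set $\Gamma$ of workers, the usual decoding error [3], [4] is
$$\operatorname{err}(\Gamma)=\min_{\operatorname{supp}a\subseteq\Gamma}\frac1K\|B^Ta-\mathbf 1\|^2 .$$
Suppose that all workers in $\Gamma$ evaluate at $v$, and let $\hat g$ be the combination of their messages with the minimizing weights $a$. By Cauchy–Schwarz,
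$$\|\hat g-\nabla f(v)\|^2\le \operatorname{err}(\Gamma)\,\zeta(v)^2. \tag{1}$$

We call a nonzero $y\in\mathbb R^K$ *invisible* to $\Gamma$ if $(By)_w=0$ for all $w\in\Gamma$.

**Lemma 1.** *The error $\operatorname{err}(\Gamma)$ is the maximum of $t(y)^2/(K\|y\|^2)$ over all $y$ invisible to $\Gamma$. It is zero if there is no such $y$.*

*Proof.* See Appendix A. ∎

### B. Several Versions

Let $v_1,\dots,v_\nu$ be the versions in circulation, and let $0\le s<n$. A *pattern* consists of disjoint, possibly empty, *classes* $\Gamma_1,\dots,\Gamma_\nu$ that together contain all but at most $s$ workers. The workers in $\Gamma_q$ evaluate at $v_q$ and tag their messages accordingly. Define
$$\varepsilon(B)=\max_{\text{patterns}}\ \min_q\ \operatorname{err}(\Gamma_q).$$
Let $\rho^*(\varepsilon)$ be the infimum of the load over all $K$ and all $B$ with $\varepsilon(B)\le\varepsilon$. A code with $\varepsilon(B)=0$ is *exact*. The case $\nu=1$ is ordinary gradient coding.

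The definition uses one class at a time. The next lemma shows that mixing classes, as in [5], cannot improve the worst-case guarantee (1). This holds even for nonlinear decoders and for gradients reported at other points.

**Lemma 2.** *Let $v_1,\dots,v_\nu$ be affinely independent, let $N\ge\nu$, and suppose $\operatorname{err}(\Gamma_q)\ge\varepsilon>0$ for all $q$. Then there are two collections of quadratic functions $f_\lambda$ that give identical messages and satisfy $\zeta(v_q)\le1$ for all $q$. Their total gradients are constants $u$ and $-u$ with $\|u\|^2=\varepsilon$.*

*Proof.* See Appendix A. ∎

## III. Main Algorithm: Version-Robust Distributed Optimization

There are $\nu$ servers. At iteration $k$, server $q$ keeps a point $v_q(k)$ and a counter of the gradient steps that produced this point.

**Algorithm 1**

- **Distribution of load.** Assign the blocks according to a code $B$ from Section IV.
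- **Initialization.** Each server starts at $x_0$ with counter $0$.
- **Push step.** Each server sends its point to the workers it can reach. Each worker returns one coded gradient, tagged with the point used.
- **Pull step.** Server $q$ collects the set $\Gamma$ of workers that answered for its current point. If $\operatorname{err}(\Gamma)\le\varepsilon(B)$, it decodes $\hat g$ by least squares, moves to $v_q(k)-\hat g/L$, and increments its counter. Otherwise it keeps its point.
- **Consensus step.** A server that hears from a server with a larger counter copies that server's point and counter.

The last three steps are repeated in every iteration.

### A. Assumptions

**Assumption 1.** Each $f_\lambda$ is convex with an $(L/K)$-Lipschitz gradient. The sum $f$ is $\mu$-strongly convex with minimizer $x^*$, and $\zeta(x^*)\le\zeta_*$.

**Assumption 2.** In iteration $k$, each of at least $n-s$ workers evaluates at some $v_q(k-\Delta)$ with $0\le\Delta\le H$, and its message reaches server $q$. The values of $q$ and $\Delta$ are arbitrary for each worker and iteration. No other link is guaranteed.

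These assumptions are needed only in Section V.

**Remark 1.** We take from [5] the arbitrary choice of evaluation points, but we do not use its convergence theorem. That theorem does not hold as stated. Its consensus weights sum to a constant below one, so with one server and $f(x)=(x-1)^2/2$ the iterates tend to $0$.

## IV. Load Analysis

### A. Results for Exact Decoding

Put $\beta=((s+1)/n)^{1/\nu}$.

**Proposition 1.** *Every exact code has load at least $\beta$.*

*Proof.* Suppose $n\rho^\nu<s+1$. Choose blocks $\lambda_1,\dots,\lambda_\nu$ independently and uniformly. The expected number of workers holding all of them is at most $n\rho^\nu$, so for some choice there are at most $s$ such workers. Let these straggle, and place every other worker in a class $q$ for which it does not hold $\lambda_q$. The unit vector $e_{\lambda_q}$ is invisible to $\Gamma_q$, so every class has positive error. ∎

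**Lemma 3.** *Let $K\ge\nu$. Let $\mathcal A$ be a family of nonempty subsets of $[K]$ that includes every nonempty set of size less than $\nu$. Suppose that every $\nu$-subset of $[K]$ lies in exactly one member of $\mathcal A$. Give each $A\in\mathcal A$ to $s+1$ workers, each sending the plain sum of the gradients in $A$. Then the code is exact.*

*Proof.* See Appendix B. ∎

Unused workers receive zero rows, here and below.

**Theorem 1.** *For all $n,s,\nu$ we have $\beta\le\rho^*(0)\le2e\beta$. For fixed $\nu$,*
$$\rho^*(0)=(1+o(1))\Big(\frac{s+1}{n}\Big)^{1/\nu}\qquad(n\to\infty),$$
*uniformly in $s$.*

*Proof.* The lower bound is Proposition 1. The all-ones matrix is exact with load $1$, which proves the bound $2e\beta$ when $e\beta\ge1$. Otherwise let $K=\lfloor\nu/(e\beta)\rfloor\ge\nu$, and apply Lemma 3 to all nonempty sets of size at most $\nu$. There are at most $(eK/\nu)^\nu\le n/(s+1)$ of them, and the load is $\nu/K\le2e\beta$.

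For the asymptotic statement fix $\eta\in(0,1)$. We show that $\rho^*(0)\le(1+3\eta)\beta$ for large $n$.

*Few stragglers.* Fix $r>\nu$ with $r^\nu\le(1+\eta)\,\nu!\binom r\nu$. Rödl's theorem [12] gives a family of $r$-subsets of $[K]$, no two sharing $\nu$ elements, that covers all but $o(K^\nu)$ of the $\nu$-subsets as $K\to\infty$. Add the uncovered $\nu$-subsets and all smaller nonempty sets. The resulting family satisfies Lemma 3, and for large $K$ its size is at most
$$\binom K\nu\Big/\binom r\nu+o(K^\nu)\le(1+2\eta)(K/r)^\nu .$$
Take the largest $K$ for which the right side is at most $n/(s+1)$. There is $N_0=N_0(\eta,\nu)$ such that the load $r/K$ is at most $(1+3\eta)\beta$ whenever $n/(s+1)\ge N_0$.

*Many stragglers.* Suppose $n/(s+1)<N_0$. We may assume $(1+3\eta)\beta<1$. Fix $K=\lceil(\nu+1)N_0^{1/\nu}/\eta\rceil$, and now let
$$r=\lceil(1+\eta)\beta K\rceil+\nu\le(1+2\eta)\beta K .$$
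Give each $r$-subset to $g=\lfloor n/\binom Kr\rfloor$ workers. Use Vandermonde coefficients, so that any $r$ of their rows are independent.

Suppose every class has positive error. Then for each $q$ some $e_{\lambda_q}$ lies outside the row span of $\Gamma_q$. An $r$-subset containing $\lambda_q$ therefore has fewer than $r$ of its workers in $\Gamma_q$. An $r$-subset containing all of $\lambda_1,\dots,\lambda_\nu$ has at least $g-\nu r$ stragglers. Such subsets form a fraction at least $((r-\nu)/K)^\nu\ge(1+\eta)\beta^\nu$ of all $r$-subsets. The number of stragglers is thus at least
$$(1+\eta)\frac{s+1}{n}\big(n-(\nu K+1)2^K\big).$$
Since $K$ is fixed, this exceeds $s$ for large $n$, a contradiction. ∎

**Remark 2.** Suppose that each worker may send only $N/m$ linear functionals of its gradients, as in [2]. Put $b=s+\nu(m-1)+1$. For fixed $\nu$, the optimal exact load is then $(1+o(1))(b/n)^{1/\nu}$ as $n/b\to\infty$.

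For the lower bound, fewer than $b$ workers holding all the blocks in Proposition 1 can be split into at most $s$ stragglers and at most $m-1$ workers per class. Class $q$ then sees fewer than $N$ functionals of $\nabla f_{\lambda_q}(v_q)$. For the upper bound, encode each sum in Lemma 3 with a $[b,m]$ MDS code over $b$ workers. Some class contains $m$ of them and so recovers that sum, which is all that the proof of the lemma uses.

### B. Lower Bound for Approximate Decoding

Assume $\varepsilon n\ge1$ and $s+\varepsilon n\le n$. For $0<\rho\le1/(\varepsilon n)$, consider the nonincreasing sequence
$$R_1=n,\qquad R_{q+1}=\rho R_q\max(1,\varepsilon R_q).$$
As $\rho$ ranges over this interval, $R_{\nu+1}$ increases continuously from $0$ to $n$. Let $\rho_0$ be the value for which
$$R_{\nu+1}=s+\varepsilon n .$$
The recursion uses its quadratic branch first and its linear branch afterwards. Hence $R_{\nu+1}=\max_{1\le i\le\nu} n(\varepsilon n\rho)^{2^i-1}\rho^{\nu-i}$, and
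$$\rho_0=\min_{1\le i\le\nu}\left[\frac{s/n+\varepsilon}{(\varepsilon n)^{2^i-1}}\right]^{1/(2^i-1+\nu-i)}. \tag{2}$$

From now on $R_q$ is evaluated at $\rho_0$. We put
$$m_q=\max(1,\varepsilon R_q),\qquad p_q=\rho_0m_q\le1,$$
so that $R_{q+1}=p_qR_q$. Since $R_{\nu+1}\ge\varepsilon n=m_1\ge m_q$, we have
$$R_q\ge R_{\nu+1}/p_q\ge1/\rho_0\qquad(1\le q\le\nu). \tag{3}$$

The recursion describes an attack. To cause error $\varepsilon$ in a class of about $R_q$ workers, it suffices to hide about $m_q$ blocks from that class. The workers holding these blocks, about $R_{q+1}$ in number, are passed on to the next version.

**Proposition 2.** *Let $A=\nu+3$ and $\varepsilon<1/(8A)$. Every code with load $\rho\le\rho_0/(18A^2)$ has $\varepsilon(B)>\varepsilon$.*

*Proof.* Let $j_q=\lceil8Am_q\rceil\le9Am_q$, so that $j_q\rho\le p_q/(2A)$. Draw independent lists $J_1,\dots,J_\nu$, where $J_q$ consists of $j_q$ independent uniform blocks. Let $W_q$ be the set of workers holding a block of $J_q$. Define
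$$V_q=W_1\cap\dots\cap W_{q-1},\qquad \Gamma_q=V_q\setminus W_q,\qquad Q=W_2\cap\dots\cap W_\nu,$$
where an empty intersection is $[n]$. The classes $\Gamma_q$ partition the workers outside $Z=W_1\cap Q$. By independence, $\mathbb E|V_q|\le R_q$.

Let $X$ count the pairs consisting of an entry of $J_1$ and a worker of $Q$ that holds it. Then $|Z|\le X$ and
$$\mathbb EX\le n\prod_q j_q\rho\le\frac{s+\varepsilon n}{2A}.$$

Let $b_q$ be the sum of $e_\lambda$ over the entries $\lambda$ of $J_q$. Let $\Pi_q$ be the orthogonal projection onto the span of $\mathbf 1$ and the rows indexed by $V_q$, and put $y_q=\Pi_qb_q$. The projection preserves inner products with these rows and with $\mathbf 1$. So $y_q$ is invisible to $\Gamma_q$, and $t(y_q)=j_q$.

The projection $\Pi_q$ is independent of $J_q$ and has rank at most $|V_q|+1$. Expanding the square into diagonal and cross terms gives
$$\mathbb E\,K\|y_q\|^2\le j_q(\mathbb E|V_q|+1)+j_q(j_q-1)\le j_q(R_q+j_q). \tag{4}$$

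Define $y_1'$ like $y_1$, but omit the entries of $J_1$ held by a worker of $Q$. This vector is orthogonal to the rows of $\Gamma_1\cup Z$, and $t(y_1')\ge j_1-X$. It also satisfies (4). Indeed, given $Q$, the summands before projection are independent, equal each $e_\lambda$ with probability at most $1/K$, and are zero otherwise.

Apply Markov's inequality to these $\nu+2$ random variables. For some outcome, each is at most $A$ times the stated bound on its mean. In particular $X\le(s+\varepsilon n)/2$.

- If $X\le s$, let the workers of $Z$ straggle.
- Otherwise $X<\varepsilon n\le j_1/2$. Add $Z$ to $\Gamma_1$ and use $y_1'$ in place of $y_1$.

In both cases Lemma 1 and $j_q\ge8A\varepsilon R_q$ give, for every $q$,
$$\operatorname{err}(\Gamma_q)\ge\frac{j_q}{4A(R_q+j_q)}\ge\frac{\varepsilon}{1/2+4A\varepsilon}>\varepsilon. \qquad∎$$

### C. A Matching Code

The later classes in this attack are small, so they carry few equations. To let such a class decode, we build $\nu$ levels. Level $h$ describes the data by roughly $R_h$ aggregates, each formed from aggregates of level $h-1$. Each level has its own workers.

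We say that a row *meets* a set $S$ of columns if its support intersects $S$.

**Lemma 4.** *Fix the support of a matrix. For almost every choice of its nonzero entries the following holds. If $z\ne0$ has support $S$, then fewer than $|S|$ of the rows meeting $S$ are orthogonal to $z$. This property is preserved by rescaling columns.*

*Proof.* See Appendix C. ∎

In this subsection $s/n+\varepsilon$ is smaller than a sufficiently small constant $\delta_\nu>0$. Thus $\ell=\lceil\log_2(1/\varepsilon)\rceil$ exceeds any prescribed function of $\nu$. We aim for load $\rho_0\ell^{2\nu+6}$, and may assume that this is less than $1$. Set
$$D=2\ell,\qquad \theta=\rho_0\ell^{\nu+6},\qquad K_h=D\lceil R_h/\ell^3\rceil\quad(1\le h\le\nu),\qquad K=K_1 .$$
By (3) we have $R_h>\ell^3$. Therefore
$$\frac{2R_h}{\ell^2}\le K_h\le\frac{4R_h}{\ell^2},\qquad 1\le\frac{K_h}{K_{h+1}}\le2^{\ell+1},\qquad \frac{D^\nu}{\theta}\le\frac1{\rho_0\ell^5}\le\frac{K_h}{8}. \tag{5}$$

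**Lemma 5.** *For each $h<\nu$ there is a nonnegative matrix $P_h\in\mathbb R^{K_{h+1}\times K_h}$ with the following properties.*

*(a) Each column sums to $1$ and has $D$ nonzero entries. Each row has at most $2DK_h/K_{h+1}$ nonzero entries, and $\|P_h\|^2\le4K_h/K_{h+1}$.*

*(b) If $z$ has $u\le K_{h+1}/8$ nonzero entries, then $P_hz$ has between $u$ and $Du$ nonzero entries.*

*Proof.* See Appendix D. ∎

**Lemma 6.** *Let $n'=\lfloor n/\nu\rfloor$. For each $h\le\nu$ there is a support for an $n'\times K_h$ matrix, with at most $2\nu\theta K_h$ entries per row, such that for all $S_1,\dots,S_\nu\subseteq[K_h]$ the number of rows meeting every $S_q$ is at least*
$$\frac{n'}{2^{\nu+1}}\prod_q\min(1,\theta|S_q|)-2\nu\ell\Big(2\varepsilon n+\max_q|S_q|\Big).$$

*Proof.* See Appendix E. ∎

Let $G_h$ have the support of Lemma 6 and the property of Lemma 4. Put $M_1=I$ and $M_{h+1}=P_hM_h$. The code $B$ is obtained by stacking the matrices $G_hM_h$ for $h=1,\dots,\nu$.

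**Proposition 3.** *This code has load at most $\rho_0\ell^{2\nu+6}$ and satisfies $\varepsilon(B)\le\varepsilon$.*

*Proof.* Each row of $M_h$ has at most $(2D)^{h-1}K/K_h$ nonzero entries. The load is therefore at most $2\nu\theta(2D)^{\nu-1}\le\rho_0\ell^{2\nu+6}$.

Suppose that every class of some pattern has error greater than $\varepsilon$. By Lemma 1 there are $y_q$ invisible to $\Gamma_q$ with $t(y_q)^2>\varepsilon K\|y_q\|^2$. Let $u_q^h$ be the number of nonzero entries of $M_hy_q$.

*Step 1: the supports cannot be very small.* By Lemma 5(a) and Cauchy–Schwarz,
$$\varepsilon K\|y_q\|^2<t(y_q)^2=t(M_hy_q)^2\le u_q^h\,4^{h-1}\frac K{K_h}\|y_q\|^2 .$$
Thus $u_q^h\ge1$ and $u_q^h>\varepsilon K_h/4^{h-1}$. By (5),
$$u_q^h\ge m_h/\ell^3\qquad\text{for all }q,h. \tag{6}$$

*Step 2: the supports cannot all be large.* Consider a row of $G_h$ that meets the supports of all the vectors $M_hy_q$. Its worker either straggles or belongs to some $\Gamma_q$. In the second case the row is orthogonal to $M_hy_q$. By Lemma 4 there are at most $s+\sum_qu_q^h$ such rows. Comparing with Lemma 6 gives, with $C=\nu^22^{\nu+4}$,
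$$n\prod_q\min(1,\theta u_q^h)\le C(s+\ell\varepsilon n)+C\ell\max_qu_q^h . \tag{7}$$
For $\delta_\nu$ small enough we also have
$$C(s+\ell\varepsilon n)<\tfrac12\min(n,\ell^3R_{\nu+1}). \tag{8}$$

We will use one more estimate. Let $1\le i\le\nu+1$, and suppose numbers $u_q$ satisfy $u_q\ge m_q/\ell^3$ for $q<i$. Then $\theta u_q\ge\ell^3p_q$. Since each $p_q\le1$,
$$n\prod_{q<i}\min(1,\theta u_q)\ge n\min\Big(1,\ell^3\prod_{q<i}p_q\Big)=\min(n,\ell^3R_i). \tag{9}$$

*Step 3: each level makes one more vector sparse.* We claim that the classes can be numbered so that
$$m_q/\ell^3\le u_q^h\le D^{h-1}/\theta\qquad\text{for }1\le q\le h\le\nu. \tag{10}$$
We use induction on $h$. For $q<h$, the bounds pass from level $h-1$ to level $h$ by Lemma 5(b), which applies by (5).

Suppose that $u_q^h>1/\theta$ for all $q\ge h$. By (9), the left side of (7) is then at least $\min(n,\ell^3R_h)$. On the right side, the second term is at most $C\ell K_h\le R_h/2$. Together with (8), this makes the right side smaller than $\min(n,\ell^3R_h)$, a contradiction.

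Hence one of the remaining classes has support at most $1/\theta$ at level $h$. Give it the number $h$. Its lower bound in (10) follows from (6).

*Step 4: the vectors cannot all be sparse.* Let $E$ be the left side of (7) at level $\nu$, and let $u=u_j^\nu$ be the largest support size at that level. By (9) and (10),
$$E\ge\min(n,\ell^3R_{\nu+1}).$$
Bounding each factor with $q\ne j$ below by $p_q$, and using (3), we also get
$$E\ge\min(1,\theta u)\frac{R_{\nu+1}}{p_j}\ge\frac{\min(1,\theta u)}{\rho_0}\ge\ell^5u .$$
The last inequality uses $\theta\ge\rho_0\ell^5$ and the bound $u\le1/(\rho_0\ell^5)$ from (5) and (10). By (8) and $C\ell<\ell^5/2$, each term on the right side of (7) is less than $E/2$. This contradiction proves the proposition. ∎

**Theorem 2.** *For each $\nu$ there is $\delta_\nu>0$ such that, if $\varepsilon\ge1/n$ and $s/n+\varepsilon\le\delta_\nu$, then*
$$\frac{\rho_0}{18(\nu+3)^2}\le\rho^*(\varepsilon)\le\rho_0\,\lceil\log_2(1/\varepsilon)\rceil^{2\nu+6},$$
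*with $\rho_0$ given by (2). If moreover $n\ge\varepsilon^{-2}$, then*
$$n\rho_0=\frac1\varepsilon\Big(\frac sn+\varepsilon\Big)^{1/(2^\nu-1)}.$$

*Proof.* The bounds are Propositions 2 and 3. If $n\ge\varepsilon^{-2}$, then $\varepsilon R_q\ge\varepsilon^2n\ge1$ for all $q$. Hence $R_{\nu+1}=n(\varepsilon n\rho_0)^{2^\nu-1}$. ∎

**Remark 3.** At $\varepsilon=1/n$ we have $\rho_0=\beta$. By monotonicity, Theorem 1 and Proposition 2 therefore give $\rho^*(\varepsilon)=\Theta_\nu(\beta)$ for all $\varepsilon\le1/n$.

**Remark 4.** For $\nu\ge2$, a rule that always decodes a largest class must tolerate the loss of any $\lfloor n/3\rfloor$ workers. Proposition 2 with one version shows that it needs $\Omega(1/\varepsilon)$ copies of the data, whatever the code. For two versions and $s\le\varepsilon n$, Theorem 2 needs only $\varepsilon^{-2/3}$ copies, up to logarithms.

## V. Convergence Rate

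A server may be isolated forever under Assumption 2, so one can only ask that some server succeed. Its counter tells it when it has done so, and the consensus step spreads its point over whatever links exist.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $\varepsilon=\varepsilon(B)$.*

*(a) Suppose $\varepsilon\le\mu/(4L)$. After $\nu(H+1)T$ iterations of Algorithm 1, some server has counter at least $T$. The point $x$ of every such server satisfies*
$$f(x)-f(x^*)\le\Big(1-\frac\mu{2L}\Big)^T\big(f(x_0)-f(x^*)\big)+\frac{2\varepsilon\zeta_*^2}{\mu}.$$

*(b) Let $N\ge\nu+1$. Consider any deterministic algorithm whose servers access the objective only through coded gradients of $B$, at points of their choice. For every number of iterations there are an instance and a network satisfying the assumptions on which every server outputs a point $x$ with*
$$f(x)-f(x^*)\ge\frac{\varepsilon\zeta_*^2}{4\nu^2\mu}.$$

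*Proof.* (a) A point changes only when its server's counter increases. If no counter changes for $H$ iterations, then in the next iteration every responding worker uses a current point. Some class then has error at most $\varepsilon$, and its server takes a step. The sum of the counters therefore increases at least once in every $H+1$ iterations, which proves the first claim.

Write $F(x)=f(x)-f(x^*)$. Smoothness and convexity [14, Theorem 2.1.5] give
$$\|\nabla f_\lambda(x)-\nabla f_\lambda(x^*)\|^2\le\frac{2L}K\big(f_\lambda(x)-f_\lambda(x^*)-\langle\nabla f_\lambda(x^*),x-x^*\rangle\big).$$
Summing over $\lambda$ yields $\zeta(x)^2\le2\zeta_*^2+4LF(x)$. By smoothness, (1), and $\|\nabla f\|^2\ge2\mu F$,
$$F(x-\hat g/L)\le F(x)-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|\hat g-\nabla f(x)\|^2}{2L}\le\Big(1-\frac\mu{2L}\Big)F(x)+\frac{\varepsilon\zeta_*^2}L .$$
A point with counter at least $T$ results from at least $T$ such steps starting at $x_0$.

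(b) Assume $\varepsilon>0$. Keep a worst pattern fixed for all time, with server $q$ connected only to $\Gamma_q$. By Lemma 1 choose $y_q$ invisible to $\Gamma_q$ with $t(y_q)=1$ and $K\|y_q\|^2\le1/\varepsilon$.

Let $r=\zeta_*\sqrt\varepsilon/\nu$. Draw $u_1,\dots,u_\nu$ independently and uniformly from $\{re_1,\dots,re_{\nu+1}\}$, and set
$$f_\lambda(x)=\frac{\mu}{2K}\|x\|^2-\sum_qy_{q,\lambda}\langle u_q,x\rangle .$$
Then $x^*=\sum_qu_q/\mu$, and
$$\zeta(x^*)\le r\sqrt K\sum_q\|y_q-\mathbf 1/K\|\le\zeta_* .$$

The messages received by server $q$ do not depend on $u_q$. Given the other vectors, the $\nu+1$ possible minimizers are at mutual distance $\sqrt2\,r/\mu$. So the output of server $q$ is at distance less than $r/(\sqrt2\mu)$ from $x^*$ with probability at most $1/(\nu+1)$. By a union bound, for some outcome no server is that close. Every server then has $F\ge r^2/(4\mu)$. ∎

**Corollary 1.** *For fixed $\nu$, the least load of a code with which convergence to $x^*$ can be guaranteed is $(1+o(1))((s+1)/n)^{1/\nu}$.*

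*Proof.* By Theorem 3, convergence can be guaranteed exactly when $\varepsilon(B)=0$. Apply Theorem 1. ∎

## VI. Numerical Examples

The following values are computed from the formulas; no simulations were run. Take two versions and no stragglers. The cyclic code of [1], used in [5], cannot be exact at load $1/2$ or less, because two blocks are then held by disjoint sets of workers. Lemma 3 gives the following exact codes.

| Sets given to workers | $K$ | $n$ | Load | Lower bound $n^{-1/2}$ |
|---|---|---|---|---|
| All pairs and singletons | 10 | 55 | 0.200 | 0.135 |
| A Steiner triple system and all singletons | 99 | 1716 | 0.030 | 0.024 |

For approximate decoding in large networks without stragglers, the optimal error is $d^{-3/2}$, $d^{-7/6}$ and $d^{-15/14}$ for two, three and four versions, up to logarithms.

## VII. Conclusion

We have determined the load needed for gradient coding when the workers do not share an evaluation point. For exact decoding, $\nu$ versions replace the classical load by its $\nu$-th root. In particular, a code of load $1/2$ tolerates at most $\log_2(n/(s+1))$ versions. For approximate decoding the relevant root is $2^\nu-1$, and a cascade of sparse aggregations attains it. The same decoding error limits every optimization method built on the code.

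Theorem 2 leaves a polylogarithmic gap, which is large at practical sizes, and its construction is probabilistic. We have also assumed exact arithmetic and have not bounded the decoding coefficients.

## Appendix

### A. Proofs of Lemmas 1 and 2

The quantity $K\operatorname{err}(\Gamma)$ is the squared distance from $\mathbf 1$ to the span of the rows in $\Gamma$. It equals the squared norm of the projection of $\mathbf 1$ onto the orthogonal complement of that span. This is the maximum of $\langle\mathbf 1,y\rangle^2/\|y\|^2$ over the complement, which proves Lemma 1.

For Lemma 2, choose $y_q$ invisible to $\Gamma_q$ with $t(y_q)=1$ and $K\|y_q\|^2\le1/\varepsilon$. Choose affine functions $\alpha_q$ with $\sum_q\alpha_q\equiv1$, $\alpha_q(v_q)=1$, and $\alpha_q(v_{q'})=0$ for $q'\ne q$. Let $u$ be orthogonal to all $v_q-v_1$, with $\|u\|^2=\varepsilon$. Put
$$f_\lambda^\pm(x)=\pm\langle u,x-v_1\rangle\sum_qy_{q,\lambda}\alpha_q(x).$$
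Then $\nabla f_\lambda^\pm(v_q)=\pm y_{q,\lambda}u$. All received messages are therefore zero, and $\zeta(v_q)\le1$. Finally, $\sum_\lambda f_\lambda^\pm(x)=\pm\langle u,x-v_1\rangle$. ∎

### B. Proof of Lemma 3

Put $r_A=1$ for the members of $\mathcal A$ with $|A|\ge\nu$. For sets $I$ of size $\nu-1,\dots,1$, in that order, put $r_I=1-\sum_{A\supsetneq I}r_A$. Then $\sum_{A\supseteq I}r_A=1$ whenever $1\le|I|\le\nu$. Consequently, for all $y_1,\dots,y_\nu$,
$$\sum_{A\in\mathcal A}r_A\prod_{q=1}^\nu\sum_{\lambda\in A}y_{q,\lambda}
=\sum_{\lambda_1,\dots,\lambda_\nu}\Big(\prod_qy_{q,\lambda_q}\Big)\sum_{A\supseteq\{\lambda_1,\dots,\lambda_\nu\}}r_A
=\prod_qt(y_q).$$

Suppose every class has positive error, and choose $y_q$ invisible to $\Gamma_q$ with $t(y_q)\ne0$. Each $A$ has a worker in some class $q$, so $\sum_{\lambda\in A}y_{q,\lambda}=0$ for that $q$. Every term on the left vanishes, while the right side does not. ∎

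### C. Proof of Lemma 4

Fix a nonempty $S$ and $|S|$ rows meeting it. In each of these rows select one supported entry in a column of $S$.

Suppose the rows are orthogonal to a vector $z$ with support exactly $S$. Normalize a fixed coordinate of $z$ to $1$. The $|S|$ selected entries are then smooth functions of the other $|S|-1$ coordinates of $z$ and of the unselected entries. The matrix thus lies in the image of a smooth map from a space of smaller dimension, which is a null set.

There are finitely many choices of $S$ and of the rows. Rescaling columns amounts to rescaling coordinates of $z$. ∎

### D. Proof of Lemma 5

Write $K'=K_{h+1}$ and $g=K'/D$. Take $D$ independent random partitions of $[K_h]$ into $g$ parts, each obtained by applying a uniform permutation to a fixed partition with nearly equal parts. The $K'$ parts are the row supports. Each has at most $\lceil K_h/g\rceil\le2K_h/g$ elements.

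Fix a set $S$ of size $u\le K'/8$ and a collection of $2u$ parts, of which $c_i$ come from partition $i$. By the AM–GM inequality, the probability that all parts meeting $S$ belong to this collection is at most
$$\prod_{i=1}^D(2c_i/g)^u\le(4u/K')^{Du}.$$
There are at most $(eK_h/u)^u(eK'/(2u))^{2u}$ choices of $S$ and the collection. By (5), the failure probability for size $u$ is at most
$$\Big[16e^3\frac{K_h}{K'}\Big(\frac{4u}{K'}\Big)^{D-3}\Big]^u\le\big[256e^3\,2^{-\ell}\big]^u\le4^{-u}$$
when $\ell\ge15$. These bounds sum to less than $1$. So for some choice of partitions, every such $S$ meets at least $2|S|$ rows.

Choose the supported entries in $[1,2]$ so that Lemma 4 applies, and normalize the column sums to $1$. The entries are now at most $2/D$, so the row sums are at most $4K_h/K'$. The squared spectral norm is at most the largest row sum times the largest column sum. This proves (a).

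The support of $z$ in (b) meets between $2u$ and $Du$ rows, and fewer than $u$ of them are orthogonal to $z$ when $z\ne0$. This proves (b). ∎

### E. Proof of Lemma 6

Let the support of each row be the union of $\nu$ independent batches of $\lceil\theta K_h\rceil$ independent uniform columns. Since $\theta K_h\ge1$ by (5), a row has at most $2\nu\theta K_h$ entries.

Batch $q$ meets $S_q$ with probability at least $1-e^{-\theta|S_q|}\ge\frac12\min(1,\theta|S_q|)$. Let $Y$ count the rows for which this happens for every $q$. Then $Y$ is binomial, and
$$\mathbb EY\ge2^{-\nu}n'\prod_q\min(1,\theta|S_q|).$$
Since $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$, Markov's inequality gives $\Pr(Y\le\mathbb EY/2-\tau)\le e^{-\tau}$.

Put $u=\max(\lceil\varepsilon n\rceil,\max_q|S_q|)$ and $\tau=2\nu\ell u$. As $K_h\le n$, the number of subsets of $[K_h]$ of size at most $u$ is at most $\varepsilon^{-u}(1+\varepsilon)^n\le(e/\varepsilon)^u$. The probability of failure for some tuple of sets is therefore at most
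$$\sum_{u\ge1}\big(e\,2^\ell e^{-2\ell}\big)^{\nu u}<1 .$$
Finally, $u\le2\varepsilon n+\max_q|S_q|$, which gives the stated bound. ∎
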